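# Speed Limits for Tip-Velocity Estimation of Slender Undamped Continuum Robots: A Sharp Law for Decoupled Observer Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boundary observer of Zheng, Han, and Lin reconstructs the state of a Cosserat rod from its tip velocity. Its error estimate contains an unspecified exponential rate, and we ask how far gain tuning can raise this rate. The rod is straight, uniform, circular, and undamped, with moduli $E>G$ and large slenderness $L=2\ell/r$. Among decoupled gains, which include all diagonal gains, the shortest time constant is comparable to
$$r\sqrt{\rho/E}\,\Big(L^{5/2}+L^3\big|\sin\big(2L\sqrt{1+G/E}\big)\big|\Big).$$
An explicit diagonal gain attains this order locally for the nonlinear observer. Thus, changing the length by less than one radius can change the optimal rate by a factor of order $\sqrt L$. For arbitrary symmetric positive definite gains, we prove the weaker lower bound $L^{2+\epsilon}$ in the same units, for some $\epsilon>0$. No such gain converges at a fixed fraction of the first bending frequency as the rod becomes slender.

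## I. Introduction

Continuum robots are often hundreds of times longer than they are thick, and they have little room for sensors. Zheng, Han, and Lin [1] estimate the full state of such a robot by simulating a Cosserat rod and applying a tip wrench proportional to the tip velocity error. They prove local input-to-state stability for every positive definite gain. They also suggest that larger gains converge faster, and they leave gain selection for further study.

One line of earlier work concerns *stability*. Kim and Renardy [2] stabilized the Timoshenko beam by tip damping. Rodriguez and Leugering [3] and Rodriguez [4] proved local exponential stability for geometrically exact beams, which is the basis of [1]. These results treat a fixed rod and do not identify the best rate.

A second line concerns *gain selection*. A uniform string with an impedance-matched damper comes to rest in finite time [5]. Zheng and Burgner-Kahrs [6], [7] derive the corresponding observer gain from a wave approximation that omits all Lie bracket terms. They propose it as a reference for rods with balanced parameters, and they find that convergence first improves and then degrades as the gain grows. Backstepping gives arbitrarily fast decay for Timoshenko beams [8], but it uses distributed information rather than a constant tip gain.

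This leaves two questions. *What is the fastest convergence that a tip gain can produce on a slender robot? Which gain produces it?*

For straight, uniform, circular, undamped rods with $E>G$ and large slenderness $L$, we prove the following. Rates are in units in which the wave transit rate is $L^{-1}$ and the first bending frequency has order $L^{-2}$.

1. Over decoupled gains, the best rate has order $(L^{5/2}+L^3|\sin 2k_cL|)^{-1}$, where $k_c=\sqrt{1+G/E}$. We construct a gain that attains it.
2. The impedance-matched gain has rate of order $L^{-3}$.
3. Every symmetric positive definite gain has rate $O(L^{-2-\epsilon})$, uniformly in the gain.

The obstruction involves the modes just above the shear cutoff frequency, where the second branch of the Timoshenko spectrum begins [9]. A cubic spectral gap is also known for boundary-damped oscillator chains [10]. To our knowledge, the optimization over gains, the exponent $5/2$, and the oscillating dependence on length are new.

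Section II formulates the problem. Section III states the results, Section IV discusses their use, and Section V concludes. The Appendix contains the proofs.

## II. Modeling and Problem Formulation

### A. Notations and Preliminaries

The rod has length $\ell$, radius $r$, density $\rho$, Young's modulus $E$, and shear modulus $G$. Define
$$L=\frac{2\ell}{r},\qquad \chi=\frac EG,\qquad k_c=\sqrt{1+\frac1\chi},\qquad \Omega=\frac2r\sqrt{\frac E\rho}.$$
Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $\chi$, never on $L$ or the gain. A *gain* is a real symmetric positive definite $6\times6$ matrix. For a matrix $Z$, we write $\operatorname{Re}Z=(Z+Z^*)/2$. As in [1], $\|f\|_H^2=\int(|f|^2+|\partial_sf|^2+|\partial_tf|^2)\,ds$.

### B. The Rod and Its Observer

**Assumption 1.** The rod has reference strain $\xi_o=(0,0,0,1,0,0)^T$, constitutive law $\phi=K(\xi-\xi_o)$, and the constant coefficients
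$$J=\rho\pi r^2\operatorname{diag}\big(\tfrac{r^2}2,\tfrac{r^2}4,\tfrac{r^2}4,1,1,1\big),\qquad K=\pi r^2\operatorname{diag}\big(\tfrac{Gr^2}2,\tfrac{Er^2}4,\tfrac{Er^2}4,E,G,G\big)$$
of [1, Sec. IV]. Moreover, $\chi>1$, and $L$ exceeds a threshold depending only on $\chi$.

The state $y=(\phi,\eta)$ consists of the elastic wrench $\phi=(m,n)$ and the velocity twist $\eta=(w,v)$. The observer of [1] is a copy of the rod equations with the additional tip wrench $-\Gamma(\hat\eta-\eta)(\ell,t)$. Its error satisfies
$$\partial_t\tilde y=\mathcal A\tilde y+\mathcal N,\tag{1}$$
where
$$\mathcal A(\phi,\eta)=\big(K(\partial_s\eta+\mathrm{ad}_{\xi_o}\eta),\ J^{-1}(\partial_s\phi-\mathrm{ad}_{\xi_o}^T\phi)\big),$$
$$D(\mathcal A)=\{(\phi,\eta)\in H^1:\ \eta(0)=0,\ \phi(\ell)=-\Gamma\eta(\ell)\}.$$
Here $\mathrm{ad}_{\xi_o}\eta=(0,e_1\times w)$. The term $\mathcal N$ is a sum of bilinear expressions. Each pairs one of $\tilde y,y,d$ with $\tilde y$ or with the orientation error $\tilde R$, where $d$ collects the internal actuation and the distributed loads given in the global frame.

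The operator $\mathcal A$ is m-dissipative for the energy norm $\|y\|^2=\int(\phi^*K^{-1}\phi+\eta^*J\eta)\,ds$. We work with the $H^1$ solutions used in [1]. For $y=d=0$, they exist for small data in $D(\mathcal A)$ and continue as long as they remain small [4].

Measure length in units of $r/2$, time in units of $1/\Omega$, and force in units of $E\pi r^2$. The linear equations split into extension, torsion, and two bending systems on $0<x<L$:
$$m_t=w_x,\qquad \chi n_t=v_x-w,\qquad w_t=m_x+n,\qquad v_t=n_x.\tag{2}$$
In (2), $(m,n,w,v)$ stands for $(m_3,n_2,w_3,v_2)$ or $(-m_2,n_3,-w_2,v_3)$. Extension and torsion are wave equations with speeds $1$ and $\chi^{-1/2}$.

### C. Formulation of the Gain Selection Problem

Theorem 1 of [1] states that, for small initial errors, motions, and inputs,
$$\|\tilde y(t)\|_{H^1}\le b_0e^{-\lambda t}\|\tilde y(0)\|_{H^1}+\kappa_1\sup_{[0,t]}\|y\|_{H^1}+\kappa_2\sup_{[0,t]}\|d\|_H.\tag{3}$$
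Let $\lambda^*(\Gamma)$ be the supremum of the rates for which (3) holds when $y=d=0$, with some $b_0$ and for all sufficiently small initial errors. Any version of (3) must have $\lambda\le\lambda^*(\Gamma)$.

**Definition 1.** A gain is *decoupled* if it is block diagonal with respect to the pairs $(w_3,v_2)$, $(w_2,v_3)$, and $(w_1,v_1)$.

The gain simulated in [1] and the matched gain $(JK)^{1/2}$ of [6], [7] are both decoupled.

**Problem 1 (Fastest Convergence).** Determine the order of $\sup_\Gamma\lambda^*(\Gamma)$ for large $L$, and find a gain that attains it.

## III. Rate Limits and Design of the Gain

Define
$$\mu=\max\big\{L^{-1/2},\ \min(|\sin k_cL|,|\cos k_cL|)\big\}\asymp L^{-1/2}+|\sin 2k_cL|.$$
The proposed gain is
$$\Gamma_*=(JK)^{1/2}\operatorname{diag}(1,\gamma,\gamma,1,\sqrt\chi\,\mu,\sqrt\chi\,\mu),\qquad 
\gamma=\begin{cases}\mu,&|\sin k_cL|\le|\cos k_cL|,\\ 1/\mu,&\text{otherwise.}\end{cases}\tag{4}$$

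**Theorem 1 (Sharp Law).** *Under Assumption 1,*
$$\sup_{\Gamma\text{ decoupled}}\lambda^*(\Gamma)\ \asymp\ \lambda^*(\Gamma_*)\ \asymp\ \frac{\Omega}{L^{5/2}+L^3|\sin 2k_cL|}.\tag{5}$$
*For $\Gamma_*$, estimate (3) holds with $\lambda$ of this order and $\kappa_1=\kappa_2=0$, provided that $\|\tilde y(0)\|_{H^1}$, $\sup_t\|y\|_H$, and $\sup_t\|d\|_H$ are sufficiently small. These thresholds and $b_0$ may depend on the rod. The matched gain satisfies $\lambda^*((JK)^{1/2})\asymp\Omega L^{-3}$.*

*Proof.* See Appendices A–D. ∎

**Remark 1.** Three groups of modes produce (5). To beat $L^{-3}$ on the low bending modes, the gain must be far from matched. Such a gain beats $L^{-3}$ on the first mode above the cutoff only through a nearly lossless resonance, which requires $\sin 2k_cL\approx0$. About $\sqrt L$ modes higher, the resonance is lost and the nearly lossless tip absorbs little energy. Balancing the last two effects gives $L^{-5/2}$.

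Coupled gains can also exchange energy between bending, extension, and torsion. They still fall short of the bending frequency by a power of $L$.

**Theorem 2 (Arbitrary Gains).** *Under Assumption 1, there is $\epsilon>0$, depending only on $\chi$, such that every gain satisfies $\lambda^*(\Gamma)\lesssim\Omega L^{-2-\epsilon}$.*

*Proof.* See Appendix E. ∎

## IV. Implementation

*Observer Gain.* The matched gain is optimal in order among decoupled gains whenever $|\sin 2k_cL|$ is bounded below. Substantial improvement within this class is possible only near the lengths $\ell\in\frac{\pi r}{4k_c}\mathbb Z$. The fraction of lengths that allow improvement by a factor $M$ is $O(1/M)$.

*Time Scales.* The robot in [1] has $L=1000$ and $\Omega\approx7.2\times10^6\ \mathrm{s^{-1}}$. The entries below are scales only, since we have not computed the constants in the theorems.

| Scale | Expression | Value ($\mathrm{s^{-1}}$) |
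|---|---|---|
| Wave transit | $\Omega L^{-1}$ | $7200$ |
| Bending | $\Omega L^{-2}$ | $7.2$ |
| Best decoupled gain, resonant length | $\Omega L^{-5/2}$ | $0.23$ |
| Best decoupled gain, typical length | $\Omega L^{-3}$ | $0.0072$ |

*Numerical Implementation.* The cutoff frequency of this robot is about $0.7$ MHz. A simulation that omits shear or does not resolve this frequency may converge much faster than the PDE does. Material damping, which both (3) and our theorems exclude, may have the same effect.

## V. Conclusion

For slender rods satisfying Assumption 1, we found the order of the best rate in (3) over decoupled gains and constructed a gain that attains it. For coupled gains, we proved a power loss relative to the bending frequency, but their exact optimal order remains open. Dynamic tip corrections and viscoelastic rods are natural next cases.

## Appendix

### A. Reduction to the Linear Operator

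**Lemma 1.**

(a) *If $z$ is an eigenvalue of $\mathcal A$, then $\lambda^*\le|\operatorname{Re}z|$.*

(b) *Suppose $\|(i\omega-\mathcal A)u\|\ge\alpha\|u\|$ for all $\omega\in\mathbb R$ and $u\in D(\mathcal A)$. Then (3) holds with any $\lambda\in(0,\alpha)$ and $\kappa_1=\kappa_2=0$, under the smallness conditions of Theorem 1.*

*Proof.* Constants in this proof may depend on the rod and the gain.

(a) Take $y=d=0$ and $\tilde y(0)=\varepsilon u$, where $u$ is the real or imaginary part of an eigenfunction. If (3) holds, then $\|\mathcal N\|\le C\varepsilon^2$. Duhamel's formula gives $\tilde y(t)/\varepsilon\to e^{t\mathcal A}u$ as $\varepsilon\to0$. Hence $e^{t\operatorname{Re}z}\le Ce^{-\lambda t}$ for all $t$.

(b) For an m-dissipative operator, the hypothesis implies $\|e^{t\mathcal A}\|\le e^{\pi/2-\alpha t}$ [11, Thm. 1.3]. The kinematics give $\|\tilde R\|_\infty+\|\partial_t\tilde R\|_\infty\le C\|\tilde y\|_{H^1}$, as in [1].

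Put $V=\|\tilde y\|+\|\partial_t\tilde y\|$. While $\|\tilde y\|_{H^1},\|y\|_H,\|d\|_H\le\varepsilon$ with $\varepsilon$ small, equation (1) and the embedding $H^1\subset L^\infty$ show that $V$ is equivalent to $\|\tilde y\|_{H^1}$ and that $\|\mathcal N\|+\|\partial_t\mathcal N\|\le C\varepsilon V$. Duhamel's formula for $\tilde y$ and $\partial_t\tilde y$, followed by Gronwall's inequality, gives
$$V(t)\le e^{\pi/2}e^{-(\alpha-C\varepsilon)t}V(0).$$
A continuity argument completes the proof. ∎

### B. The Two Wave Branches

We use the scaled units from now on. For a bending state $u=(m,n,w,v)$, set $X=(w,in)$ and $Y=(m,iv)$. The equation $(i\omega-\mathcal A)u=f$ becomes
$$X'=i\omega Y+f_1,\qquad Y'=i\begin{bmatrix}\omega&1\\1&\chi\omega\end{bmatrix}X+f_2,\qquad |f_1|+|f_2|\lesssim|f|.$$
The matrix has eigenvalues
$$\nu_\pm=\tfrac12\Big((1+\chi)\omega\pm\sqrt{(\chi-1)^2\omega^2+4}\Big),\qquad \nu_+\nu_-=\chi\omega^2-1,$$
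and eigenvectors $(a,b)$ and $(-b,a)$, where $a^2+b^2=1$ and $b/a=\nu_+-\omega$.

Let $\omega_c=\chi^{-1/2}$ be the cutoff frequency. For real $\omega\ge0$, the ratio $b/a$ increases from $1$ and equals $\sqrt\chi$ at $\omega_c$. All these quantities are analytic near $0$ and $\omega_c$.

In this eigenbasis,
$$X_+=aw+ibn,\qquad X_-=-bw+ian,\qquad m=aY_+-bY_-,$$
and the base conditions are
$$aX_+(0)=bX_-(0),\qquad bY_+(0)=-aY_-(0).\tag{6}$$
Each branch $u_\pm=(X_\pm,Y_\pm)$ has the propagator
$$\begin{bmatrix}\cos kx& i\omega k^{-1}\sin kx\\ i\nu k^{-1}\sin kx&\cos kx\end{bmatrix},\qquad \nu=\nu_\pm,\quad k^2=k_\pm^2:=\omega\nu_\pm.\tag{7}$$

We have $k_+(\omega_c)=k_c$, while $k_-^2$ has a simple zero at $\omega_c$ with positive derivative. Thus $\omega=W(k_-^2)$ near $\omega_c$, with $W$ real analytic and $W'(0)>0$. For $k_j=j\pi/L$, define
$$\theta_j:=Lk_+(W(k_j^2))=k_cL+c_*Lk_j^2+O(Lk_j^4),\qquad c_*>0.\tag{8}$$
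We consider only indices $j\ge1$ with $c_*Lk_j^2\le2\pi$, so $k_j\lesssim L^{-1/2}$. The *$j$th disc* consists of the frequencies with $k_-=k_j+\sigma/L$ and $|\sigma|\le1$. On it,
$$\omega-W(k_j^2)=O(k_j/L),\qquad |\operatorname{Im}\omega|\lesssim|\operatorname{Im}k_-^2|\lesssim k_j|\operatorname{Im}\sigma|/L.\tag{9}$$

### C. Proof of the Upper Bounds in Theorem 1

For a decoupled gain, the tip condition in one bending plane is
$$m=-\gamma_{11}w-\gamma_{12}v,\qquad n=-\gamma_{12}w-\gamma_{22}v.$$
Put $p=1/\gamma_{22}>0$, $\tau=\gamma_{12}/\gamma_{22}$, and $q=\gamma_{11}-\gamma_{12}^2/\gamma_{22}>0$. For $f=0$ and $\omega\ne0$, the tip condition is equivalent to
$$X'(L)+HX(L)=0,\qquad H=\omega\begin{bmatrix}iq&-\tau\\-\tau&ip\end{bmatrix}.$$
Define
$$g=pq+\tau^2,\qquad N_0=1+p+q+|\tau|,\qquad N=N_0+g.$$
Then $\det H=-\omega^2g$. In the eigenbasis, $H$ is symmetric and $H_{--}=\omega(2ab\tau+ia^2p+ib^2q)$.

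Write $c_\pm=\cos k_\pm L$ and $s_\pm=k_\pm^{-1}\sin k_\pm L$. For a basis of solutions satisfying (6), the values $X(L)$ and $X'(L)$ form the matrices
$$U=\begin{bmatrix}bc_+&as_+\\ac_-&-bs_-\end{bmatrix},\qquad U'=\begin{bmatrix}-bk_+^2s_+&ac_+\\-ak_-^2s_-&-bc_-\end{bmatrix}.$$
Hence $i\omega\neq0$ is an eigenvalue whenever $\Delta:=\det(U'+HU)$ vanishes. Expansion gives
$$\begin{aligned}\Delta={}&b^2k_+^2s_+c_-+a^2k_-^2s_-c_++\omega^2g\,(b^2c_+s_-+a^2s_+c_-)-2abH_{+-}\\&+H_{++}(a^2k_-^2s_+s_--b^2c_+c_-)+H_{--}(b^2k_+^2s_+s_--a^2c_+c_-).\end{aligned}\tag{10}$$

We must show that $\lambda^*\lesssim1/(\mu L^3)$. Set $P=\min(\lambda^*L^3,\sqrt L)$. Since $\mu\le1$, we may assume that $P$ exceeds a large constant.

*Step 1: A low bending mode.* Let $\zeta_0\approx3.93$ be the first positive root of $\tan\zeta=\tanh\zeta$. It is simple. Put $\omega=\zeta^2/L^2$ with $|\zeta-\zeta_0|\le1$. Up to errors $O(L^{-2})$, we have $k_+L=\zeta$, $k_-L=i\zeta$, and $a^2=b^2=1/2$. Since $g\le N_0^2$,
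$$\frac{2L}{\zeta}\Delta=\sin\zeta\cosh\zeta-\cos\zeta\sinh\zeta+O\Big(\frac{N_0}{L}+\frac{N_0^2}{L^2}\Big).$$
If $N_0/L$ is small, Rouché's theorem gives a root $\zeta=\zeta_0+O(N_0/L)$. Lemma 1(a) then yields $\lambda^*\lesssim N_0/L^3$. This proves the upper bound for the matched gain, which has $N_0\asymp1$. Whether or not $N_0/L$ is small, we conclude that
$$N\ge N_0\gtrsim P.\tag{11}$$

*Step 2: Modes above the cutoff.* On the $j$th disc, (9) shows that $c_+$ and $s_+$ are bounded. Also, $c_-=(-1)^j\cos\sigma$ and $s_-=(-1)^jk_-^{-1}\sin\sigma$. Thus
$$\Delta/N=s_-D(\sigma)+(-1)^jR(\sigma),\qquad D:=b^2(H_{--}k_+^2s_++\omega^2gc_+)/N,$$
where $D$ and $R$ are analytic and uniformly bounded. Denote their values at $\sigma=0$ by $D_j$ and $R_j$. For $|\sigma|\le1/2$, Cauchy's estimates give
$$(-1)^jk_-\Delta/N=\sigma D_j+k_jR_j+O(|\sigma|^2+k_j|\sigma|).$$

Suppose $|D_j|^2\ge C_1k_j$. Apply Rouché's theorem on the circle with center $-k_jR_j/D_j$ and radius $C_2k_j^2/|D_j|^3$, choosing first $C_2$ and then $C_1$ large. It produces a root inside that circle. By (9) and Lemma 1(a),
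$$\lambda^*\lesssim\frac{k_j^2}{L}\Big(\Big|\operatorname{Im}\frac{R_j}{D_j}\Big|+\frac{k_j}{|D_j|^3}\Big).\tag{12}$$
Moreover, there are constants $c_1,\dots,c_4>0$, depending only on $\chi$, such that
$$D_j=\frac{c_1g\cos\theta_j+c_2\tau\sin\theta_j+i(c_3p+c_4q)\sin\theta_j}{N}+O(k_j^2).\tag{13}$$

*Step 3: The first of these modes forces a resonance.* Either $|D_1|^2<C_1\pi/L$, or (12) gives $\lambda^*L^3\lesssim1/|D_1|$. In both cases $|D_1|\lesssim1/P$.

Set $\alpha_1=(p+q)/N$, $\alpha_2=|\tau|/N$, and $\alpha_3=g/N$. By (11), their sum is $1-O(1/P)$. Since $\theta_1=k_cL+O(1/L)$, equation (13) gives
$$\alpha_1|\sin k_cL|\lesssim1/P,\qquad \alpha_3|\cos k_cL|\lesssim\alpha_2+1/P.\tag{14}$$
We also have
$$\alpha_2^2\lesssim\alpha_3/P,\qquad \alpha_2\lesssim\alpha_1+1/P.\tag{15}$$
The first inequality follows from $\tau^2\le g$. For the second, either $|\tau|\le1+p+q$, or $|\tau|\ge N_0/2$ and $\alpha_2\le1/|\tau|\lesssim1/P$.

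Inequalities (14) and (15) leave two cases.

- If $|\sin k_cL|\ge|\cos k_cL|$, then $\alpha_1,\alpha_2\lesssim1/P$. Hence $\alpha_3=1-O(1/P)$ and $|\cos k_cL|\lesssim1/P$.
- Otherwise, $\alpha_3\lesssim\sqrt{\alpha_3/P}+1/P$, so $\alpha_2,\alpha_3\lesssim1/P$. Hence $\alpha_1=1-O(1/P)$ and $|\sin k_cL|\lesssim1/P$.

In either case $\mu\lesssim1/P$. This proves the bound if $P=\lambda^*L^3$.

*Step 4: A higher mode leaves the resonance.* It remains to treat $P=\sqrt L$, in which case $\mu\asymp L^{-1/2}$. By (8), the phases $\theta_j$ traverse an interval longer than $\pi$ in steps $O(L^{-1/2})$. Choose $j$ with $|\sin\theta_j|,|\cos\theta_j|\ge1/2$. Step 3 and (13) give $|D_j|\gtrsim1$.

By (10), both $D_j$ and $R_j$ are linear combinations of
$$1/N,\quad \tau/N,\quad g/N,\quad ip/N,\quad iq/N$$
with bounded real coefficients. Up to $O(L^{-1/2})$, they are therefore both real in the first case of Step 3 and both imaginary in the second. It follows that $\operatorname{Im}(R_j/D_j)=O(L^{-1/2})$. Now (12) gives $\lambda^*\lesssim L^{-5/2}\asymp1/(\mu L^3)$. ∎

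### D. Proof of the Lower Bounds in Theorem 1

For $\Gamma_*$, extension and torsion are impedance matched. Their contraction semigroups vanish after time $2\sqrt\chi L$, so their resolvents are $O(L)$ on the imaginary axis. By Lemma 1(b), it suffices to prove, for one bending plane,
$$\|u\|\lesssim\mu L^3\|f\|,\qquad f=(i\omega-\mathcal A)u.\tag{16}$$
By conjugation, we may take $\omega\ge0$. We use the classical device of integrating sidewise from the observed end.

The energy identity gives $\gamma|w(L)|^2+\mu|v(L)|^2\le\|f\|\|u\|$. Multiply $u$ by any positive scalar for which
$$(\|f\|\|u\|/\mu)^{1/2}+L^{3/2}\|f\|\le1.$$
Then
$$|u(L)|\lesssim1,\qquad |n(L)|\lesssim\mu,\qquad \|f\|_{L^1}\lesssim1/L,\tag{17}$$
and (4) gives one of two alternatives:

- (i) $|m(L)|+|\sin k_cL|\lesssim\mu$;
- (ii) $|w(L)|+|\cos k_cL|\lesssim\mu$.

We will deduce that
$$\sup|u|\lesssim\mu L.\tag{18}$$
Undoing the normalization then gives $\|u\|\lesssim(\mu L^3\|f\|\|u\|)^{1/2}+\mu L^3\|f\|$, which implies (16). Recall that $\mu L\ge\sqrt L$.

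We first reduce (18) to the plus branch when $0\le\omega\le\omega_c$. Put $\kappa^2=-k_-^2\ge0$. Then
$$X_-''-\kappa^2X_-=f_{1,-}'+i\omega f_{2,-},\qquad Y_-''-\kappa^2Y_-=f_{2,-}'+i\nu_-f_{1,-}.$$
The Dirichlet Green function of these equations is bounded by $L$, and its first derivatives are bounded by $1$. The maximum principle, (6), and (17) therefore give
$$\sup|u_-|\lesssim|u_-(0)|+|u_-(L)|+L\|f\|_{L^1}\lesssim1+\sup|u_+|.\tag{19}$$

*Range 1: $\omega\ge\omega_c+1/L$.* Here $1/L\lesssim\nu_\pm/\omega\lesssim1$. Both propagators (7) are $O(\sqrt L)$, so integration from the tip gives (18).

*Range 2: $1/L\le\omega\le\omega_c$.* The plus propagator is $O(\sqrt L)$. Integration from the tip and (19) give (18).

*Range 3: $0\le\omega\le1/L$.* Here $\omega/k_+$ and $\omega/\kappa$ are $O(\sqrt\omega)=O(\mu)$, with limits understood at $\omega=0$. Integration from the tip, using (17), gives
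$$X_+(0)=aw(L)\cos k_+L+O(\mu),\qquad X_-(0)=\big(-bw(L)+O(\mu)\big)\cosh\kappa L.$$
By (6),
$$|w(L)|\,\big|a^2\cos k_+L+b^2\cosh\kappa L\big|\lesssim\mu\cosh\kappa L.$$
The second factor on the left is at least $\frac12b^2\cosh\kappa L$. This is clear if $k_+L\le\pi/2$. Otherwise, $\kappa=k_+(1+O(1/L))$ gives $\cosh\kappa L\ge2$, and we use $a^2\le b^2$.

Thus $w(L)$ and $X_+(L)$ are $O(\mu)$. In (7), only the lower left entry can be large, and it is $O(L)$. Hence $\sup|u_+|\lesssim\mu L$, and (19) gives (18).

*Range 4: $\omega_c\le\omega\le\omega_c+1/L$.* Now $k=k_-$ is real and $k\lesssim L^{-1/2}\le\mu$. The plus propagator is bounded, so $\sup|u_+|\lesssim1$ and, by (6), $|u_-(0)|\lesssim1$. Also, $k_+L=k_cL+O(Lk^2)$. We claim that
$$|Y_-(0)|\lesssim\beta:=\mu+Lk^2.\tag{20}$$

In alternative (ii), $X_+(L)=O(\mu)$ and $\cos k_+L=O(\beta)$. Propagation from the tip gives $Y_+(0)=O(\beta)$, and (6) gives (20).

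In alternative (i), $m(L)=O(\mu)$ and $\sin k_+L=O(\beta)$. We use, in order, the minus propagator, $m=aY_+-bY_-$, the plus propagator, and (6):
$$\begin{aligned}|Y_-(0)|&\le|Y_-(L)|+O(\beta)\le\tfrac ab|Y_+(L)|+O(\beta)\\&\le\tfrac ab|Y_+(0)|+O(\beta)=\tfrac{a^2}{b^2}|Y_-(0)|+O(\beta).\end{aligned}$$
Since $a^2/b^2\le1/\chi<1$, this proves (20).

Integration from the base now yields
$$\sup|u_-|\lesssim1+\min(L,1/k)\,\beta\lesssim1+\mu L+Lk\lesssim\mu L.$$
This completes the proof of (16).

For the matched gain, the energy identity gives (17) and alternative (i) with $\mu$ replaced by $1$. The same argument yields $\lambda^*\gtrsim L^{-3}$. ∎

### E. Proof of Theorem 2

Let $Q=(I-\Gamma)(I+\Gamma)^{-1}$, where $\Gamma$ is now the scaled gain. This is a symmetric contraction. For $u=(\phi,\eta)\in\mathbb C^{12}$, write the tip condition as
$$\mathcal Bu:=(I+Q)\phi+(I-Q)\eta=0.$$
Since $\mathcal B\mathcal B^*=2(I+Q^2)$ and $\eta+\phi=Q(\eta-\phi)+\mathcal Bu$, we have, uniformly in the gain,
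$$|\mathcal Bu|\asymp\operatorname{dist}(u,\ker\mathcal B),\qquad \operatorname{Re}\phi^*\eta\lesssim|u||\mathcal Bu|.\tag{21}$$

Bending variables now take values in $\mathbb C^2$, with one entry for each plane. For $e\in\mathbb C^2$, let $\iota(e)$ be the state at $\omega_c$ whose only nonzero branch component is $X_-=e$. Its nonzero physical components are $w=-be$ and $n=-iae$. Define
$$\delta=\min_{|e|=1}|\mathcal B\iota(e)|\lesssim1.$$
We find a slow mode near the cutoff unless $\delta$ is very small. In that case, we find a slow bending mode.

*Step 1: Eliminating the other waves.* Write $i\omega=i\omega_c+t/L$, where $t$ is now a complex parameter with $|t|\le1$. Let $x_f\in\mathbb C^8$ collect the base values of the two plus branches, extension, and torsion. Put
$$x_-=(X_-(0),X_-(L)),\qquad y_-=(Y_-(0),-Y_-(L)),\qquad \mathbf x=(x_f,x_-).$$
After propagating $x_f$ to the tip, the twelve boundary conditions take the form $M(t)\mathbf x+B(t)y_-=0$. Where $M$ is invertible, they give $x_-=Z(t)y_-$.

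Freeze $a$, $b$, and the prefactors of the sines in the four propagators at $\omega_c$. Replace each phase $kL$ by $k(\omega_c)L-ik'(\omega_c)t$. This defines $M_0$, $B_0$, and $Z_0$, with $M-M_0=O(1/L)$ and $B-B_0=O(1/L)$.

Each frozen propagator multiplies its two traveling waves by factors of modulus $e^{\pm k'(\omega_c)\operatorname{Re}t}$, where $k'(\omega_c)>0$. For $\operatorname{Re}t\ge0$, the contribution of these four channels to $\operatorname{Re}\phi^*\eta$ therefore increases from base to tip by at least a constant times $\operatorname{Re}t\,|x_f|^2$. The total is zero at the base and nonpositive at the tip. Hence
$$\operatorname{Re}Z_0(t)\ge0\quad\text{for }\operatorname{Re}t\ge0,\text{ wherever }M_0(t)\text{ is invertible}.\tag{22}$$

For the equation $M_0\mathbf x=h$, the same balance and (21) give $\operatorname{Re}t\,|x_f|^2\lesssim|\mathbf x||h|$. The base and tip equations give $\delta|\mathbf x|\lesssim|x_f|+|h|$. Therefore, if $\delta>0$,
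$$\|M_0(t)^{-1}\|\lesssim\delta^{-2}t^{-1},\qquad 0<t\le1.\tag{23}$$

*Step 2: An annulus without poles.* The determinant and cofactors of $M_0$ lie in a finite-dimensional space $\mathcal V$ of exponential sums that depends only on $\chi$. Put $\vartheta=1/(80\dim\mathcal V)$. Assume in Steps 2 and 3 that $\delta\ge L^{-\vartheta/3}$.

Choose a basis of $\mathcal V$ of the form $t^{n_i}(1+O(t))$ with distinct $n_i$. For $F\in\mathcal V$ with coefficients $F_i$, put $F^\#(\varrho)=\max_i|F_i|\varrho^{n_i}$. Equivalence of norms on polynomials of bounded degree gives, for small $\varrho$,
$$\sup_{|t|\le\varrho}|F|\lesssim F^\#(\varrho)\lesssim\sup_{t\in[\varrho/2,\varrho]}|F|.\tag{24}$$

Take $F=\det M_0$. The maximizing index in $F^\#$ changes fewer than $\dim\mathcal V$ times. It is thus constant on some interval
$$[\varrho L^{-2\vartheta},\varrho L^{2\vartheta}]\subset[L^{-1/10},L^{-1/20}].$$
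On the annulus $\varrho L^{-\vartheta}\le|t|\le\varrho L^{\vartheta}$, one term dominates, so $|F(t)|\asymp F^\#(|t|)$. Apply (24) to the cofactors and use (23). This gives $\|M_0(t)^{-1}\|\lesssim\delta^{-2}/|t|$ throughout the annulus.

Thus $tZ_0(t)$ is analytic and $O(\delta^{-2})$ there. If $Z_*$ is the constant term of its Laurent series, then $\|Z_*\|\lesssim\delta^{-2}$ and
$$tZ_0(t)=Z_*+O(\delta^{-2}L^{-\vartheta}),\qquad \varrho/2\le|t|\le2\varrho.$$
Applying (22) at both $t=i\varrho$ and $t=-i\varrho$ gives $\operatorname{Re}(Z_*/i)=O(\delta^{-2}L^{-\vartheta})$. Also, $\delta^{-2}/\varrho\le L^{1/8}$, so $Z-Z_0=O(L^{-3/4})$ in this region. Consequently, for $t=i\varrho+O(L^{-1/2})$,
$$\|Z(t)\|\lesssim L^{1/8},\qquad \|\operatorname{Re}Z(t)\|\lesssim\varrho^{-1}L^{-\vartheta/3}.\tag{25}$$

*Step 3: A slow mode near the cutoff.* Choose $j$ with $L(W(k_j^2)-\omega_c)=\varrho+O(L^{-1/2})$. Then $k_j^2\asymp\varrho/L$, and (25) holds on the $j$th disc.

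Write $X_-=A_1\cos k_-x+A_2\sin k_-x$ with $A=(A_1,A_2)\in\mathbb C^4$. Since $Y_-=X_-'/(i\omega)$, we have $|y_-|\lesssim k_j|A|$. The system $x_-=Zy_-$ for $A$ has determinant $\sin^2\sigma+O(k_jL^{1/8})$. By Rouché's theorem, this determinant vanishes in the disc, which gives an eigenvalue $i\omega$.

Multiplying $X_-''+k_-^2X_-=0$ by $X_-^*$ and integrating gives
$$\operatorname{Im}(k_-^2)\int_0^L|X_-|^2\,dx=\operatorname{Re}(\omega\,x_-^*y_-).$$
The integral is comparable to $L|A|^2$, and $|\operatorname{Im}\omega|\lesssim L^{-3/2}$ on the disc. By (9) and (25),
$$\lambda^*\le|\operatorname{Im}\omega|\lesssim\frac{k_j^2}{L}\big(\|\operatorname{Re}Z\|+L^{-3/2}\|Z\|\big)\lesssim L^{-2-\vartheta/3}.$$

*Step 4: A slow bending mode.* Suppose instead that $\delta<L^{-\vartheta/3}$, and let $(\phi,\eta)=\iota(e)$ attain the minimum defining $\delta$. Then $\phi^*\eta=0$, so
$$\phi^*(I+Q)\phi+\eta^*(I-Q)\eta=\operatorname{Re}\big[(\phi+\eta)^*\mathcal B\iota(e)\big]\lesssim\delta.$$
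Since $0\le I\pm Q\le2I$, both $(\phi,0)$ and $(0,\eta)$ lie within $O(\sqrt\delta)$ of $\ker\mathcal B$. The same is then true of every bounded vector whose only nonzero components are $w,n\in\mathbb Ce$.

Rescale $x=L\bar x$ and the eigenvalue $z=\bar z/L^2$. Multiply the bending variables $w,n$ and the extensional and torsional velocities by $L$. This multiplies $\phi^*\eta$ by $L$ and turns $\Gamma$ into another gain, with boundary matrix $\bar{\mathcal B}$. The bending equations become
$$w'=\bar zm,\qquad m'=-n+\bar zw/L^2,\qquad v'=w+\chi\bar zn/L^2,\qquad n'=\bar zv.$$
In extension and torsion, the derivative of the velocity is a fixed positive multiple of $\bar z$ times the wrench. The derivative of the wrench is $O(\bar z/L^2)$ times the velocity.

Let $T(\bar z)$ map the base wrench to the tip state for solutions with zero base velocity, and put $F(\bar z)=\det(\bar{\mathcal B}T(\bar z))$. This entire function is uniformly bounded on bounded sets.

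At $\bar z=1$, the energy identity bounds $\operatorname{Re}\phi^*\eta$ at the tip from below by a constant times the squared $L^2$ norms of $m$, $v$, and the extensional and torsional wrenches. This is a positive definite form of the base wrench, even in the limit $L=\infty$. By (21), $|F(1)|\gtrsim1$.

At $\bar z_0=i\zeta_0^2$, the limiting bending equations have a nonzero clamped solution with $v(1)=m(1)=0$. Multiply it by $e$. In the original variables, its tip state lies within $O(\sqrt\delta/L)$ of $\ker\mathcal B$. In the rescaled variables, it therefore lies within $O(\sqrt\delta)$ of $\ker\bar{\mathcal B}$. Hence
$$|F(\bar z_0)|\lesssim\sqrt\delta+L^{-2}\lesssim L^{-\vartheta/6}.$$

Jensen's formula bounds the number of zeros of $F$ in a fixed large disc by some $n_0\ge1$ depending only on $\chi$. Dividing out these zeros and applying Harnack's inequality gives
$$|F(\bar z_0)|\gtrsim\min\{1,\operatorname{dist}(\bar z_0,F^{-1}(0))\}^{n_0}.$$
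Thus $F$ has a zero within $O(L^{-\vartheta/(6n_0)})$ of the imaginary point $\bar z_0$. Lemma 1(a) completes the proof with $\epsilon=\vartheta/(6n_0)$. ∎
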